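# An Inverse Theorem for Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed point of a local complexity bounds the excess risk of the empirical minimizer, and known examples show that this bound can be arbitrarily loose. We prove a converse. Let the loss be bounded and Lipschitz, let the class have fat-shattering dimension $O(\epsilon^{-p})$, and let $1/2<\alpha<\min\{1,1/p\}$. Under every distribution with an identifiable risk minimizer, the expected excess risk is $O(n^{-\alpha})$ if and only if the fixed point is $O(n^{-\alpha})$. Equivalently, the functions with excess risk at most $r$ have Gaussian width $O(r^{1-1/(2\alpha)})$. No convexity, margin or noise condition is assumed. The same holds for classifiers with VC entropy $O(n^{1-\alpha})$, and at the rate $1/n$ for classes with small uniform entropy. The exponents $1/p$ and $1-\alpha$ cannot be improved. We also show that the bias of the training error is asymptotically a weighted area under the remaining learning curve.

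**Keywords:** empirical risk minimization, fast rates, local complexity, inverse theorems, Gaussian width, learning curves.

## 1 Introduction

Fast rates for empirical risk minimization are nearly always proved in one way. One measures the empirical process on the functions with excess risk about $r$, and finds the level $r_n^*$ at which this local complexity falls below a fixed fraction of $r$. Under a Bernstein condition, $r_n^*$ essentially bounds the excess risk of the empirical minimizer [5, 7, 16]. These results give sufficient conditions. They do not say whether local complexity determines the rate or is only a feature of the proof.

Bartlett, Mendelson and Philips [7] (see also [6]) gave evidence for the second answer. They identified $r_n^*$ as the level above which empirical and actual means are comparable throughout the class, and showed that the minimizer can do far better. In [8] they constructed a class with excess risk $O(1/n)$ whose fixed point does not tend to zero. In such examples, some nearly optimal functions fit the sample extremely well and draw the minimizer away from a rich set of bad functions.

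The known converses are more restricted. Necessary and sufficient conditions exist for suitable notions of consistency [25, 26]. Lower bounds are known near distributions with several risk minimizers [18], and for least squares on convex classes [17]. Mehta and Williamson [21] proved a partial converse and raised the problem of characterizing fast rates. The direct analyses in [6, 7, 10, 24] locate the risk at the maximizer of a complexity profile, but this maximizer cannot in general be found from estimates that hold up to constants. Closest to our approach is an identity of Pathak and Zhivotovskiy [23], which expresses the Gaussian width of a convex set as an integral of least squares errors over all noise levels.

In this article we prove that, above a threshold which we determine, the empirical minimizer achieves a rate only if the fixed point does. The idea is that good functions which attract the minimizer at one sample size are still present at later ones. If their empirical advantage shrinks like $n^{-1/2}$, it persists until their excess risk cancels it, and by then that risk is visible in the learning curve. To use this, we need the $n^{-1/2}$ law with a leading constant close to one, because any fixed loss would accumulate over the sample sizes. Proving it is the main technical step.

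We use the setting of [7]. Let $H$ be a hypothesis class, $l_h$ the loss of $h$, and $h^*\in H$ a risk minimizer. The excess loss class is $F=\{l_h-l_{h^*}:h\in H\}$, so $0\in F$ and $Pf\ge0$ on $F$. We assume that $|f|\le1$ and, to avoid measurability questions, that $H$ is countable. The loss is called Lipschitz if $H$ is uniformly bounded and $|l_h-l_{h'}|\le L|h-h'|$ pointwise for some $L$.

Let $P_n$ be the empirical measure of an independent sample $X_1,\dots,X_n$ from $P$, and write $\|P-P_n\|_A=\sup_{f\in A}|Pf-P_nf|$. A $\rho_n$-approximate empirical minimizer is a measurable choice $\hat f_n\in F$ with $P_n\hat f_n\le\inf_FP_nf+\rho_n$. Set

$$s_n=\mathbb E\,P\hat f_n,\qquad v_n=-\mathbb E\inf_{f\in F}P_nf .$$

Thus $s_n$ is the expected excess risk, and $v_n$ is the expected amount by which the minimal training error underestimates the optimal risk. With $\operatorname{star}(F,0)=\{\theta f:f\in F,\ 0\le\theta\le1\}$, define

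$$\xi_n(r)=\mathbb E\sup\{|Pf-P_nf|:f\in\operatorname{star}(F,0),\ Pf=r\},\qquad r_n^*=\inf\{r>0:\xi_n(r)\le r/4\},$$

where an empty supremum is zero. Finally, let $(G_f)_{f\in F}$ be the centred Gaussian process with the covariance of $(f(X_1))_{f\in F}$, and put

$$w(r)=\mathbb E\sup\{G_f:f\in F,\ Pf\le r\}.$$

Our main result, Theorem 6, shows under the conditions in the abstract that

$$s_n=O(n^{-\alpha})\iff r_n^*=O(n^{-\alpha})\iff w(r)=O\big(r^{1-1/(2\alpha)}\big).$$

Behind it is the relation $v_n\approx\frac1{2\sqrt n}\sum_{m\ge n}s_m/\sqrt m$, made precise in Theorem 7.

## 2 Preliminaries

Constants $c,C$, and those implicit in $O(\cdot)$, may depend on the learning problem and on the rate, but not on $n$.

**Definition 1.** *A positive sequence $(a_n)$ is a fast rate if $na_n$ is non-decreasing and, for some $\nu>0$, $n^{1/2+\nu}a_n$ is non-increasing.*

The main examples are $n^{-\alpha}$ with $1/2<\alpha\le1$. We always write $b_n=\sqrt n\,a_n$, so that

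$$(m/n)^{1/2}\,b_m\le b_n\le(m/n)^{\nu}\,b_m\qquad(m\le n).\tag{1}$$

**Definition 2.** *$F$ is identifiable if $\sup\{Pf^2:f\in F,\ Pf\le r\}\to0$ as $r\to0$. It has Bernstein type $\beta$ if $Pf^2\le B(Pf)^\beta$ on $F$ for some $B$.*

If $F$ is totally bounded in $L_2(P)$, identifiability says that $0$ is the only risk minimizer in its closure.

We use Gaussian concentration, Dudley's entropy bound, the Sudakov–Fernique inequality and the majorizing measure theorem in their standard forms [19].

**Lemma 1.** *Let $0\in A\subset F$ and $W=\sup_{f\in A}G_f$. Then $\operatorname{var}f\le2\pi(\mathbb EW)^2$ for $f\in A$, and $\mathbb EW^4\le C(\mathbb EW)^4$ for an absolute constant $C$.*

**Proof:** We have $\mathbb EW\ge\mathbb E(G_f)_+=\sqrt{\operatorname{var}f/2\pi}$. The second claim follows from the first by Gaussian concentration. ■

Write $\mathcal N$ for covering numbers and $\operatorname{fat}_\epsilon$ for the fat-shattering dimension. The next two estimates are from [1] and [22] respectively.

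**Theorem 1.** *Let $H$ be uniformly bounded and $0<\epsilon\le1$. If $Q$ is supported on $N$ points, then*
$$\log\mathcal N(\epsilon,H,L_\infty(Q))\le C(1+\operatorname{fat}_{c\epsilon}(H))\log^2(2N/\epsilon).$$
*For every probability measure $Q$, $\log\mathcal N(\epsilon,H,L_2(Q))\le C\operatorname{fat}_{c\epsilon}(H)\log(2/\epsilon)$.*

For a class of sets, or of binary functions, let $S_n$ be the number of its traces on the sample. Its VC entropy is $\mathcal H_n=\mathbb E\log_2S_n$, and $\mathcal H_{2n}\le2\mathcal H_n$.

**Theorem 2.** *For a countable class of sets, each of the events*
$$\{\exists A:PA-P_nA>\epsilon\sqrt{PA}\},\qquad\{\exists A:P_nA-PA>\epsilon\sqrt{P_nA}\}$$
*has probability at most $4\,\mathbb ES_{2n}\,e^{-n\epsilon^2/4}$. Moreover, $\mathbb ES_n^2\le e^{3\mathcal H_n}$.*

The first statement is the Vapnik–Chervonenkis relative deviation bound; see [13]. The second is the case $\lambda=\log4$ of the inequality $\log\mathbb Ee^{\lambda Z}\le(e^\lambda-1)\mathbb EZ$ for $Z=\log_2S_n$, proved in [9].

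The result that we will invert is the following [7, Lemma 1 and Theorem 5].

**Theorem 3.** *The function $\xi_n(r)/r$ is non-increasing. If $F$ has Bernstein type $\beta\in(0,1]$, then with probability at least $1-e^{-x}$,*
$$P\hat f_n\le\max\{2\rho_n,\ r_n^*,\ Cx/n,\ C(x/n)^{1/(2-\beta)}\}.$$

## 3 Comparison of sample sizes

An *offset* is a map $g:F\to[-\infty,\infty)$ that is bounded above and not identically $-\infty$. For real $t$, put

$$M_n(g,t)=\mathbb E\sup_{f\in F}\big(g(f)+t\sqrt n\,(Pf-P_nf)\big),\qquad M_\infty(g,t)=\mathbb E\sup_{f\in F}\big(g(f)+tG_f\big).$$

If the empirical process were Gaussian, $M_n$ would not depend on $n$. The next quantity measures how far this is from being true.

**Definition 3.** *The scaling defect $\kappa_n$ is the least $\kappa\ge0$ such that*
$$M_k(g,t)\le M_l(g,e^\eta t)+|t|\sqrt n\,\kappa/\eta\tag{2}$$
*for all offsets $g$, all real $t$, all $0<\eta\le1$, and $(k,l)\in\{(n,4n),(4n,n)\}$.*

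We bound $\kappa_n$ by Lindeberg's method with a smoothed maximum, a familiar approach to Gaussian approximation of suprema (compare [11, 12]). We nest the smoothing along a chaining tree, so that its third derivative is controlled by its second, in the sense of Bach [3]. A small increase of variance then absorbs the whole Taylor remainder. A different absorption argument, for rectangles, appears in [14].

**Lemma 2.** *Let $P$ be any probability measure. Let $\pi_0=0,\pi_1,\dots,\pi_J$ map $F$ to measurable functions, where $\pi_j$ takes $N_j<\infty$ values and $|\pi_jf-\pi_{j-1}f|\le3\cdot2^{-j}$ almost surely. Set*
$$\Gamma=\Big(\sum_{j=1}^J\sqrt{2^{-j}\log(eN_j)}\Big)^2,\qquad R=\mathbb E\|P-P_n\|_{\{f-\pi_Jf:f\in F\}}.$$
*Then $\kappa_n\le432\,\Gamma/n+8R$.*

**Proof:** By homogeneity, take $t=\pm\sqrt n$. Discard the functions with $g(f)=-\infty$. Since $\mathbb E\|P-P_{4n}\|_A\le\mathbb E\|P-P_n\|_A$, replacing $f$ by $\pi_Jf$ in the two processes in (2) costs at most $2(1+e)nR\le8nR$.

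Form the tree whose nodes at depth $j$ are the sequences $(\pi_1f,\dots,\pi_jf)$. Attach to such a node $z$ the function $d_z=\pi_jf-\pi_{j-1}f$. For a leaf $z$, let $g_z$ be the supremum of $g$ over the functions leading to $z$. For a vector $x$ indexed by the non-root nodes, let $\Phi(x)$ be the maximum, over leaves $z$, of $g_z$ plus the sum of the coordinates of $x$ on the path to $z$.

Define $\phi_z=g_z$ at the leaves and, for $z$ at depth $j-1$,

$$\phi_z(x)=\frac1{\beta_j}\log\sum_{z'\text{ child of }z}e^{\beta_j(x_{z'}+\phi_{z'}(x))},\qquad\beta_j=\frac{\eta\sqrt{2^j\log(eN_j)}}{432\sqrt\Gamma}.$$

A node at depth $j-1$ has at most $N_j$ children. Hence the function $\phi$ at the root satisfies

$$\Phi\le\phi\le\Phi+\sum_j\frac{\log N_j}{\beta_j}\le\Phi+\frac{432\,\Gamma}\eta.\tag{3}$$

Let $u$ be a vector whose coordinates at depth $j$ are bounded by $36\cdot2^{-j}$, and differentiate along the line $x+su$. Fix $z$ at depth $j-1$. Write $y$ for the family $x_{z'}+su_{z'}+\phi_{z'}(x+su)$ indexed by its children. Let $\langle\cdot\rangle$ be the average with weights proportional to $e^{\beta_jy}$, and put $\zeta=y'-\langle y'\rangle$. Then

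$$\phi_z'=\langle y'\rangle,\qquad\phi_z''=\langle y''\rangle+\beta_j\langle\zeta^2\rangle,\qquad\phi_z'''=\langle y'''\rangle+3\beta_j\langle\zeta y''\rangle+\beta_j^2\langle\zeta^3\rangle .$$

Induction from the leaves gives $y''\ge0$ and $|y'|\le72\cdot2^{-j}$, so $|\zeta|\le144\cdot2^{-j}$. Therefore $|y'''|\le Ky''$ implies $|\phi_z'''|\le(K+432\beta_j2^{-j})\phi_z''$. As $432\sum_j\beta_j2^{-j}=\eta$, we obtain $|\phi'''|\le\eta\phi''$ at the root. Integrating,

$$\tfrac12e^{-\eta}\,u^\top\nabla^2\phi(x)u\ \le\ \phi(x+u)-\phi(x)-\nabla\phi(x)\cdot u\ \le\ \tfrac12e^{\eta}\,u^\top\nabla^2\phi(x)u.\tag{4}$$

Let $U_i=(Pd_z-d_z(X_i))_z$ and $\bar U_i=\frac12(U_{4i-3}+\dots+U_{4i})$. These vectors are centred and have the same covariance $\Sigma$. The two suprema to be compared are $\Phi(\sum_{i\le n}Y_i)$ and $\Phi(\sum_{i\le n}Z_i)$, where $(Y_i,Z_i)$ is either $\pm(U_i,e^\eta\bar U_i)$ or $\pm(\bar U_i,e^\eta U_i)$. All coordinates at depth $j$ are bounded by $12e\cdot2^{-j}\le36\cdot2^{-j}$, and $Z_i$ has covariance $e^{2\eta}\Sigma$. By (4), for every $x$,

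$$\mathbb E\phi(x+Y_i)\le\phi(x)+\tfrac12e^\eta\operatorname{tr}\big(\Sigma\nabla^2\phi(x)\big)\le\mathbb E\phi(x+Z_i).$$

Take the two sequences independent and exchange the summands one at a time. This gives $\mathbb E\phi(\sum Y_i)\le\mathbb E\phi(\sum Z_i)$, and (3) completes the proof. ■

**Theorem 4.** *Let $u_n$ equal $1/n$ if $0<p<1$, $(\log^2n)/n$ if $p=1$, and $n^{-1/p}$ if $p>1$.*

1. *If $\log\mathcal N(\epsilon,F,L_\infty(P))=O(\epsilon^{-p})$, then $\kappa_n=O(u_n)$.*
2. *If the loss is Lipschitz and $\operatorname{fat}_\epsilon(H)=O(\epsilon^{-p})$, then $\kappa_n=O(u_n\log^2n)$.*
3. *For binary classification with the 0-1 loss, $\kappa_n\le C(\mathcal H_n+1)/n$, where $\mathcal H_n$ is the VC entropy of $H$.*

**Proof:** For the first part, let $\pi_j$ map to a minimal $2^{-j}$-net, and choose $2^J$ of order $\min\{n,n^{1/p}\}$. Then $R\le2^{1-J}$ and $\Gamma\le C(\sum_{j\le J}2^{j(p-1)/2})^2=O(nu_n)$.

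For the second part, let $Q=P_N$ with $N=\lceil n^{p+3}\rceil$. By Theorem 1 and the same argument, the scaling defect under $Q$ is $O(u_n\log^2n)$, uniformly in $Q$. Draw $k\le4n$ indices uniformly from $\{1,\dots,N\}$ to obtain a sample from $Q$. Replacing each repeated draw by a fresh point from $P$ produces an independent sample from $P$, and a repetition occurs with probability at most $k^2/2N$. Writing $M_k^Q$ for $M_k$ computed under $Q$, we get

$$|\mathbb EM_k^Q(g,t)-M_k(g,t)|\le|t|\sqrt k\,\big(\mathbb E\|P-P_N\|_F+k^2/N\big).$$

Symmetrization and a $1/n$-net in $L_\infty(P_N)$ give
$$\mathbb E\|P-P_N\|_F\le C\big(1/n+\sqrt{n^p\log^2(2n)/N}\big)=O(1/n).$$
Also $k^2/N=O(1/n)$. Averaging (2) over $Q$ proves the claim.

For the third part, apply Theorem 2 to the sets $\{h\ne h'\}$. Their expected number of traces on $2n$ points is at most $e^{6\mathcal H_n}$. Put $\delta=4(6\mathcal H_n+\log8)/n$. With probability at least $1/2$, each such set of measure greater than $\delta$ contains a sample point. So if $N_1$ classifiers pairwise disagree with probability greater than $\delta$, then $\log_2N_1\le2\mathcal H_n$.

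Take a maximal such family, let $J=1$, and let $\pi_1$ replace a classifier by its nearest member. With probability at least $1-e^{-x}$, every disagreement set with $PA\le\delta$ satisfies $P_nA\le2PA+\delta+4x/n\le3\delta+4x/n$. Thus $R\le4\delta+4/n$, while $\Gamma\le\mathcal H_n+1$. ■

When the defects decay at a fast rate, (2) can be iterated up to the Gaussian limit.

**Theorem 5.** *Let $(a_m)$ be a fast rate and suppose that $\kappa_m\le Da_m$ for all $m\ge n$. For all offsets $g$, all real $t$, all $0<\eta\le1$, and $(k,l)\in\{(n,\infty),(\infty,n)\}$,*
$$M_k(g,t)\le M_l(g,e^\eta t)+C_\nu D|t|\,b_n/\eta .$$
*In particular, $\mathbb E\sup_FG_f<\infty$.*

**Proof:** Apply (2) between $4^jn$ and $4^{j+1}n$ with $\eta_j=\eta(1-2^{-\nu})2^{-\nu j}$, so that $\sum_{j\ge0}\eta_j=\eta$. By (1), in either direction the errors add up to at most

$$\sum_{j\ge0}\frac{e|t|D\,4^{-\nu j}b_n}{\eta_j}=\frac{e|t|Db_n}{\eta(1-2^{-\nu})^2}.$$

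If $g$ is finite on only finitely many functions, the central limit theorem and the boundedness of second moments allow us to pass to the limit. The general case follows by monotone convergence. ■

## 4 Inverse theorem for empirical minimizers

We now collect the two properties that the converse requires.

**Definition 4.** *$F$ is admissible for a fast rate $(a_n)$ if $\kappa_n=O(a_n)$ and $w(r)\to0$ as $r\to0$.*

**Lemma 3.** *If $F$ is identifiable and one of the bounds in Theorem 4 is $O(a_n)$, then $F$ is admissible for $(a_n)$.*

**Proof:** By Dudley's bound and identifiability, it suffices that the $L_2(P)$ entropy integral of $F$ converges. In the first two cases the assumption forces $p<2$, and convergence follows directly or from Theorem 1. In the third, the proof of Theorem 4 gives covers of radius $O(\sqrt{a_n})$ and log-cardinality $O(na_n)$. The integral is then at most $C(1+\sum_jb_{2^j})<\infty$. ■

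In particular, an identifiable class is admissible for $n^{-\alpha}$, $1/2<\alpha\le1$, in each of these cases:

- the uniform entropy of $F$ is $O(\epsilon^{-p})$ with $p<1$;
- the loss is Lipschitz, $\operatorname{fat}_\epsilon(H)=O(\epsilon^{-p})$ and $\alpha<\min\{1,1/p\}$;
- the problem is binary classification and $\mathcal H_n=O(n^{1-\alpha})$.

Our main result follows. Its first two conditions refer to minimizers with $\rho_n=O(a_n)$.

**Theorem 6.** *Let $F$ be admissible for a fast rate $(a_n)$. The following are equivalent.*

1. *Some sequence of approximate empirical minimizers has $s_n=O(a_n)$.*
2. *Every sequence of approximate empirical minimizers has $s_n=O(a_n)$.*
3. *$r_n^*=O(a_n)$.*
4. *$w(a_n)=O(\sqrt n\,a_n)$.*
5. *For each $\epsilon>0$, $\ \mathbb E\sup_{f\in F}\big(|Pf-P_nf|-\epsilon Pf\big)=O(a_n)$.*
6. *$v_n=O(a_n)$.*

**Proof:** We work with offset suprema, in the spirit of [20]:

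$$\psi_n^\pm(\lambda)=\mathbb E\sup_{f\in F}\big(\pm(Pf-P_nf)-\lambda Pf\big),\qquad\Psi(t)=\mathbb E\sup_{f\in F}(G_f-tPf).$$

All these suprema are nonnegative, $v_n=\psi_n^+(1)$, and $\Psi$ is convex and non-increasing. With $D_n=\sup_{m\ge n}\kappa_m/a_m$, Theorem 5 gives

$$e^{-\eta}\Psi(e^\eta\lambda\sqrt n)-\frac{CD_nb_n}\eta\ \le\ \sqrt n\,\psi_n^\pm(\lambda)\ \le\ e^\eta\Psi(e^{-\eta}\lambda\sqrt n)+\frac{CD_nb_n}\eta.\tag{5}$$

For each $r>0$ we have $\Psi(t)\le w(r)+\mathbb E(\sup_FG_f-tr)_+$. Hence $\Psi(t)\to0$ as $t\to\infty$, and (5) shows that $\sqrt n\,v_n\to0$.

We add to the list the condition

$$\Psi(\lambda\sqrt n)=O(b_n).\tag{6}$$

By (1) and monotonicity, if (6) holds for one $\lambda>0$, it holds for all.

*1 implies 6.* Evaluating the supremum in $\psi_n^+(\lambda)$ at $\hat f_n$ gives, for every $\lambda>0$,

$$v_n\le\psi_n^+(\lambda)+(\lambda-1)s_n+\rho_n.\tag{7}$$

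Take $\lambda=2e^\eta$, and apply (2) with $t=1$ and $g(f)=-2e^\eta\sqrt n\,Pf$. This yields $\psi_n^+(2e^\eta)\le2e^\eta v_{4n}+\kappa_n/\eta$, and so

$$v_n\le2e^\eta v_{4n}+5s_n+\rho_n+\kappa_n/\eta .$$

Iterate with $\eta_j=(1-2^{-\nu})2^{-\nu j}$. Since $2^jv_{4^jn}\to0$,

$$v_n\le e\sum_{j\ge0}2^j\Big(5s_{4^jn}+\rho_{4^jn}+\frac{\kappa_{4^jn}}{\eta_j}\Big).$$

By (1), $2^ja_{4^jn}\le4^{-\nu j}a_n$, so the series is $O(a_n)$.

*6 implies (6), and (6) implies 5.* Use the left and right sides of (5), respectively, with $\eta=1$. The expectation in condition 5 is at most $\psi_n^+(\epsilon)+\psi_n^-(\epsilon)$.

*5 implies 2, and 2 implies 1.* Since $P_n\hat f_n\le\rho_n$,
$$\tfrac12P\hat f_n\le\rho_n+\sup_F\big(|Pf-P_nf|-\tfrac12Pf\big).$$
Measurable $a_n$-approximate minimizers exist because $F$ is countable.

*5 implies 3.* The variable $Z=\sup_F(|Pf-P_nf|-Pf/8)$ is nonnegative, so it does not change when $F$ is replaced by $\operatorname{star}(F,0)$. Thus $\xi_n(r)\le r/8+\mathbb EZ$, and

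$$r_n^*\le8\,\mathbb EZ\le8\big(\psi_n^+(1/8)+\psi_n^-(1/8)\big).\tag{8}$$

*3 implies 4.* Choose $K\ge1$ with $r_m^*<Ka_m$ for all $m$. Then $\xi_m(Ka_m)\le Ka_m/4$ by Theorem 3. Let
$$B_m=\{0\}\cup\{f\in F:Ka_{4m}<Pf\le Ka_m\}.$$
Since $a_m\le4a_{4m}$, rescaling each nonzero member to have mean $Ka_{4m}$ gives $\mathbb E\|P-P_{4m}\|_{B_m}\le Ka_{4m}$. Apply Theorem 5 with $g=0$ on $B_m$ and $g=-\infty$ elsewhere, to get $\mathbb E\sup_{B_m}G_f\le Cb_m$. As $w(0)=0$, summing over $m=4^jn$ gives $w(a_n)\le w(Ka_n)\le Cb_n$.

*4 implies (6).* It suffices to take $\lambda=1$ and $n=4^k$. Let $W(r)=\sup\{G_f:Pf\le r\}$, $r_j=a_{4^j}$ for $j\ge0$, and $r_{-1}=\max\{1,r_0\}$. Then $w(r_{j-1})\le C2^jr_j$, and

$$\sup_F(G_f-2^kPf)\le W(r_k)+\sum_{j=0}^k\big(W(r_{j-1})-2^kr_j\big)_+ .$$

Use $(x-a)_+\le x^4/a^3$, Lemma 1 and $4^jr_j\le4^kr_k$. The sum has expectation at most $C2^{-3k}\sum_{j\le k}16^jr_j\le C2^kr_k=Cb_n$, and $\mathbb EW(r_k)\le Cb_n$ by assumption. ■

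For polynomial rates, the hypotheses of the classical upper bound are therefore necessary for its conclusion.

**Corollary 1.** *Let $F$ be admissible for $n^{-\alpha}$ and let $\rho_n=O(n^{-\alpha})$. Then $s_n=O(n^{-\alpha})$ if and only if $w(r)=O(r^{1-1/(2\alpha)})$. In that case $r_n^*=O(n^{-\alpha})$, $F$ has Bernstein type $2-1/\alpha$, and for $1\le x\le n$,*
$$\Pr\{P\hat f_n>C(x/n)^\alpha\}\le e^{-x}.$$

**Proof:** Since $w$ is monotone, the bound on $w$ is condition 4. By Lemma 1, $Pf^2\le(Pf)^2+2\pi w(Pf)^2\le C(Pf)^{2-1/\alpha}$. Now apply Theorem 3. ■

Condition 4 depends only on excess risks and $L_2$ distances, and only up to constants. This gives a comparison principle for the algorithm itself.

**Corollary 2.** *Let $(F,P)$ and $(F',P')$ be admissible for $(a_n)$. Suppose that a map $T:F'\to F$ and a constant $K\ge1$ satisfy*
$$P(Tf)\le KP'f,\qquad\operatorname{var}_{P'}(f-f')\le K\operatorname{var}_P(Tf-Tf')\qquad(f,f'\in F').$$
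*If empirical minimization has rate $O(a_n)$ on $F$, then it has that rate on $F'$. In particular, the rate passes to every subclass of $F$ containing $0$.*

**Proof:** By the Sudakov–Fernique inequality, the local width of $F'$ at level $a_n$ is at most $\sqrt K\,w(Ka_n)$. For $m=\lfloor n/K^2\rfloor\ge1$, we have $w(Ka_n)\le w(a_m)=O(b_n)$. ■

By contrast, in the example of [7], deleting the nearly optimal functions allows the minimizer to have constant risk.

**Corollary 3.** *Consider least squares with $Y$ and all $h\in H$ taking values in $[0,1]$. Suppose that $h^*=\mathbb E(Y|X)\in H$, $\operatorname{var}(Y|X)\ge c>0$ and $\operatorname{fat}_\epsilon(H)=O(\epsilon^{-p})$. Let $1/2<\alpha<\min\{1,1/p\}$ and $\rho_n=O(n^{-\alpha})$. Then, with $\gamma_2$ denoting Talagrand's functional,*
$$\mathbb E\|\hat h_n-h^*\|_2^2=O(n^{-\alpha})\iff\gamma_2\big(\{h\in H:\|h-h^*\|_2\le\delta\},L_2\big)=O(\delta^{2-1/\alpha}).$$

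**Proof:** The excess risk is $\|h-h^*\|_2^2$. The difference $l_h-l_{h'}=(h-h')(h+h'-2Y)$ has variance at least $4c\|h-h'\|_2^2$ and second moment at most $4\|h-h'\|_2^2$. So $F$ is identifiable, and by the majorizing measure theorem $w(\delta^2)$ is comparable to the displayed functional. Apply Corollary 1. ■

### Data-dependent estimation of the rate

Split a sample of size $2n$ into halves with empirical measures $P_n$ and $P_n'$, and set

$$\hat T_n=\inf_HP_{2n}l_h-\tfrac12\Big(\inf_HP_nl_h+\inf_HP_n'l_h\Big)\ \ge0 .$$

This statistic, a relative of the maximum discrepancy of [4], needs three runs of the algorithm and no knowledge of $h^*$ or of Bernstein constants. We have $\mathbb E\hat T_n=v_n-v_{2n}$, and so $v_n=\sum_{j\ge0}\mathbb E\hat T_{2^jn}$. Hence $\mathbb E\hat T_n=O(a_n)$ is one more equivalent condition in Theorem 6.

If the scaling defect is of smaller order than the rate, we also obtain lower bounds at every large sample size, and exact constants.

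**Theorem 7.** *Suppose that $F$ is admissible for $(a_n)$ and satisfies the conditions of Theorem 6, and that $\kappa_n+\rho_n=o(a_n)$.*

1. *We have*
$$v_n=\frac1{2\sqrt n}\sum_{m\ge n}\frac{s_m}{\sqrt m}+o(a_n).$$
2. *If $\liminf r_n^*/a_n>0$, then $\liminf s_n/a_n>0$.*
3. *If $a_n=n^{-\alpha}$ and $A>0$, then $s_n\sim An^{-\alpha}$ if and only if $v_n\sim An^{-\alpha}/(2\alpha-1)$.*

**Proof:** Fix $\lambda>0$. The function $t\mapsto\mathbb E\sup_F(tG_f-\lambda\sqrt nPf)$ is convex and nonnegative, vanishes at $0$, and is $O(b_n)$ at $t=4$. It is therefore $O(b_n)$-Lipschitz on $[0,3]$. Since $D_n\to0$, letting $n\to\infty$ and then $\eta\to0$ in (5) gives

$$\sqrt n\,\psi_n^\pm(\lambda)=\Psi(\lambda\sqrt n)+o(b_n).\tag{9}$$

Substituting in (7), for each fixed $\lambda>0$,

$$(\lambda-1)\sqrt m\,s_m\ge\Psi(\sqrt m)-\Psi(\lambda\sqrt m)-o(b_m).\tag{10}$$

Divide by $2m$ and sum over $m\ge n$. By (1), $\sum_{m\ge n}b_m/m=O(b_n)$. By monotonicity, the two series involving $\Psi$ differ from the corresponding integrals by $O(b_n/n)$. Hence

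$$(\lambda-1)\sum_{m\ge n}\frac{s_m}{2\sqrt m}\ge\int_1^\lambda\Psi(u\sqrt n)\frac{du}u-o(b_n).$$

By convexity and (6), $u\mapsto\Psi(u\sqrt n)$ is $O(b_n)$-Lipschitz on $[1/2,2]$. For $\lambda$ in this interval, the integral equals $(\lambda-1)\Psi(\sqrt n)+O((\lambda-1)^2b_n)$. Let $n\to\infty$, and then let $\lambda\to1$ from each side. The series equals $\Psi(\sqrt n)+o(b_n)$, which is $\sqrt n\,v_n+o(b_n)$ by (9). This proves the first part.

For the second part, (8) and (9) at sample size $64n$ give $\Psi(\sqrt n)\ge cb_n$ for large $n$. For integer $\lambda$, (6) and (1) give $\Psi(\lambda\sqrt n)\le C\lambda^{-2\nu}b_n$, with $C$ independent of $\lambda$. Take $\lambda$ large in (10).

In the third part, the forward implication follows from the first part. Conversely, (9) and monotonicity give $\Psi(t)\sim At^{1-2\alpha}/(2\alpha-1)$. Insert this in (10) and let $\lambda\to1$ from each side. ■

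The slope heuristics [2] rest on the approximation $v_n\approx s_n$. In the setting of part 3 the ratio is $1/(2\alpha-1)$, whatever the class or the loss. For $\alpha=2/3$ it is $3$, in agreement with the known relation between the maximum of Brownian motion with parabolic drift and its location [15].

## 5 Discussion

We first show that the exponents in our hypotheses are the correct ones. The construction adapts the mechanism of [7, 8] to a prescribed complexity.

**Theorem 8.** *For every $0<\gamma<1$ there are a classification problem with $\mathcal H_n=O(n^{1-\gamma})$, and a problem with Lipschitz loss and $\operatorname{fat}_\epsilon(H)=O(\epsilon^{-1/\gamma})$, with the following properties. The class $F$ has Bernstein type $1$, all approximate empirical minimizers satisfy*
$$s_n\le2\rho_n+O\big((\log^2n)/n\big),$$
*and $r_n^*\ge cn^{-\gamma}$ for all large $n$. Thus the equivalence in Theorem 6 fails for $n^{-\alpha}$ whenever $\gamma<\alpha<1$.*

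**Proof:** Let $U$ be uniform on $[0,1]$, and let $\sigma$ be an independent sign that equals $-1$ with probability $1/4$. The loss of $h$ is $\sigma h(U)$. For binary $h$, this is the excess 0-1 loss for the label $(1-\sigma)/2$.

Let $\theta_j$ be proportional to $2^{-\gamma j}$, with $\sum_{j\ge1}\theta_j=1/2$. Choose intervals $I_j\subset[0,1/2]$, heights $\lambda_j$ and integers $k_j$ in one of two ways:

- (A) the $I_j$ are disjoint, $|I_j|=\theta_j$, $\lambda_j=1$ and $k_j=\lceil2^{(1-\gamma)j}\rceil$;
- (B) $I_j=[0,1/2]$, $\lambda_j=\theta_j$ and $k_j=2^j$.

Divide $I_j$ into $2^{2^j}$ cells of equal length $q_j$. Let $H$ consist of the finite sums
$$h=\mathbf 1_{(1-t,1]}+\sum_j\lambda_j\mathbf 1_{E_j},$$
where $t\in[0,1/2]$ is rational and $E_j$ is a union of at most $k_j$ cells of level $j$. Then $0\le h\le1$, $h^*=0$ and $Pf^2\le2Pf$.

*Complexity.* In case (A), let $n_j$ be the number of sample points in $I_j$, and put $z_j=\min\{1,2^j/n\}$. There are at most $z_j^{-k_j}(1+z_j)^{n_j}$ traces on $I_j$. Therefore

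$$\log\mathbb ES_n\le\log(n+1)+\sum_jk_j\log(1/z_j)+n\sum_j\theta_jz_j=O(n^{1-\gamma}),$$

and Jensen's inequality bounds $\mathcal H_n$.

In case (B), each $h$ is uniformly within $C2^{-\gamma J}$ of a step function with at most $2^{J+2}$ jumps. If $H$ shatters $N$ points at a scale larger than this error, then a suitable pattern forces a jump within each of $\lfloor N/2\rfloor$ disjoint pairs of adjacent points. So $\operatorname{fat}_\epsilon(H)=O(\epsilon^{-1/\gamma})$.

*Risk.* Let $\delta_n=C(\log n)/n$ with $C$ large. Apply Theorem 2 to the sets $I\times\{1\}$ and $I\times\{-1\}$, where $I$ is an interval. With probability at least $1-1/n$, every interval of length at least $\delta_n$ satisfies $P_n(\sigma\mathbf 1_I)\ge\frac12P(\sigma\mathbf 1_I)$.

Write $\hat f_n=f'+f''$, where $f''$ collects the cells shorter than $\delta_n$, together with the interval $(1-t,1]$ if $t<\delta_n$. Since $f''\in F$, we have $P_nf'\le\rho_n$, and so $Pf'\le2\rho_n$ on this event. Also $k_j\le\log_2(1/q_j)$ and $q_{j+1}\le q_j/4$. Hence

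$$Pf''\le\delta_n+\sum_{j:\,q_j<\delta_n}k_jq_j=O\big((\log^2n)/n\big).$$

*Fixed point.* Take $j$ with $2^{j-1}<n\le2^j$. With probability tending to one, no cell of level $j$ contains two sample points, and $I_j$ contains at least $n|I_j|/8$ points with $\sigma=-1$. Choosing as many of their cells as is allowed gives $P_n(\sigma\lambda_j\mathbf 1_{E_j})\le-c_0n^{-\gamma}$ in both cases, for some $c_0>0$.

Fix a rational $t\in[c_0n^{-\gamma}/2,\ c_0n^{-\gamma}]$. With probability tending to one, $P_n(\sigma\mathbf 1_{(1-t,1]})\le t$. The sum $f$ of these two functions then has $P_nf\le0$ and $Pf\ge t/2$. Rescaling it to have mean $r=t/2$ shows that $\xi_n(r)\ge r/2$ for large $n$. By Theorem 3, $r_n^*\ge t/2$. ■

It is also essential that the rate holds in expectation. Rates in probability have no such converse, even for very small classes.

**Theorem 9.** *There is an identifiable classification problem of VC dimension one in which every exact empirical minimizer satisfies $\Pr\{P\hat f_n>1/n\}\to0$, while $r_n^*=O(n^{-\alpha})$ fails for every $\alpha>1/2$.*

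**Proof:** Let $U=j$ with probability $p_j=6/(\pi j)^2$ for $j\ge1$, and let $\sigma$ be a sign with $\mathbb E(\sigma|U=j)=2^{-2^j}$. Let $F$ consist of $0$ and the functions $f_j=\sigma\mathbf 1_{\{U=j\}}$. This class is identifiable, and $\mathcal H_n\le\log_2(n+1)$. It has no positive Bernstein type, so Theorem 6 and Corollary 1 give the claim about $r_n^*$.

Let $k$ be the last index with $Pf_k>1/n$. Then $k\to\infty$ and $k\le\log_2\log_2n$. For $j\le k-3$ we have $Pf_j\ge p_kn^{-1/8}$. By Chebyshev's inequality, all these functions have $P_nf_j>0$ with probability tending to one. For fixed $K$, the three functions with $k-2\le j\le k$ satisfy $P_nf_j\ge-K\sqrt{p_k/n}$, except with probability $O(K^{-2})$.

With probability tending to one, each $j\in(k,2k]$ occurs between $np_j/2$ and $2np_j$ times. Given these counts, the sums $nP_nf_j$ are independent, with means at most $2$ and variances of order $np_k\to\infty$. By the Berry–Esseen theorem, each is below $-K\sqrt{np_k}$ with probability at least $c(K)>0$. So with probability tending to one, at least one of them is.

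It follows that $\limsup_n\Pr\{\hat f_n\in\{f_1,\dots,f_k\}\}=O(K^{-2})$. Let $K\to\infty$. ■

Our results compare rates over all sample sizes. They do not assert that $s_n$ and $r_n^*$ are comparable at a single prescribed $n$, and $\hat T_n$ is not by itself a confidence bound. They are therefore consistent with the negative results of [8], and they limit where a gap in rates can occur. If $w(r)\to0$ and empirical minimization achieves a fast rate that the fixed point does not, then the scaling defect must fail to achieve that rate as well.

## References

1. N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler: Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM 44(4), 1997.
2. S. Arlot, P. Massart: Data-driven calibration of penalties for least-squares regression. J. Mach. Learn. Res. 10, 2009.
3. F. Bach: Self-concordant analysis for logistic regression. Electron. J. Stat. 4, 2010.
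4. P.L. Bartlett, S. Boucheron, G. Lugosi: Model selection and error estimation. Machine Learning 48, 2002.
5. P.L. Bartlett, O. Bousquet, S. Mendelson: Local Rademacher complexities. Ann. Statist. 33(4), 2005.
6. P.L. Bartlett, S. Mendelson: Empirical minimization. Probab. Theory Related Fields 135, 2006.
7. P.L. Bartlett, S. Mendelson, P. Philips: Local complexities for empirical risk minimization. COLT, 2004.
8. P.L. Bartlett, S. Mendelson, P. Philips: On the optimality of sample-based estimates of the expectation of the empirical minimizer. ESAIM Probab. Stat. 14, 2010.
9. S. Boucheron, G. Lugosi, P. Massart: A sharp concentration inequality with applications. Random Structures Algorithms 16, 2000.
10. S. Chatterjee: A new perspective on least squares under convex constraint. Ann. Statist. 42(6), 2014.
11. V. Chernozhukov, D. Chetverikov, K. Kato: Gaussian approximation of suprema of empirical processes. Ann. Statist. 42(4), 2014.
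12. V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike: Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.
13. C. Cortes, S. Greenberg, M. Mohri: Relative deviation learning bounds and generalization with unbounded loss functions. Ann. Math. Artif. Intell. 85, 2019.
14. H. He, G. Cheng: The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649, 2026.
15. S. Janson: Moments of the location of the maximum of Brownian motion with parabolic drift. Electron. Commun. Probab. 18, 2013.
16. V. Koltchinskii: Local Rademacher complexities and oracle inequalities in risk minimization. Ann. Statist. 34(6), 2006.
17. G. Kur, A. Rakhlin: On the minimal error of empirical risk minimization. COLT, 2021.
18. G. Lecué, S. Mendelson: Sharper lower bounds on the performance of the empirical risk minimization algorithm. Bernoulli 16(3), 2010.
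19. M. Ledoux, M. Talagrand: *Probability in Banach Spaces*. Springer, 1991.
20. T. Liang, A. Rakhlin, K. Sridharan: Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
21. N.A. Mehta, R.C. Williamson: From stochastic mixability to fast rates. NIPS, 2014.
22. S. Mendelson, R. Vershynin: Entropy and the combinatorial dimension. Invent. Math. 152, 2003.
23. R. Pathak, N. Zhivotovskiy: Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.
24. S. van de Geer, M.J. Wainwright: On concentration for (regularized) empirical risk minimization. Sankhya A 79, 2017.
25. S. van de Geer, M. Wegkamp: Consistency for the least squares estimator in nonparametric regression. Ann. Statist. 24(6), 1996.
26. V.N. Vapnik: *Statistical Learning Theory*. Wiley, 1998.
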